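\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\zoom}{\mathsf{zoom}}
\newcommand{\whole}{\mathsf{whole}}

\begin{document}
\title{Finite-Memory Autocratic Strategies\\ Beyond the Opponent Agnostic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
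\maketitle

\begin{abstract}
An autocratic strategy fixes the expected discounted utility of a game whatever the opponent does. Palasciano showed that in a finite multi-state game with deterministic transitions, the opponent agnostic values can be enforced by recalling boundedly many rounds. We allow random transitions and values that are not agnostic. If his inequalities hold strictly in every state, then finite memory suffices for every robust value, meaning one that stays enforceable when the opponent may slightly alter each round's utility. With no agnostic assumption, a sufficiently patient player can enforce any average utility lying strictly between her limiting min-max and max-min levels in all states, with memory independent of the discount factor. Both results come from a local criterion for robust values. For arbitrary enforceable values we show that it is undecidable whether finite memory suffices, even with deterministic transitions.
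\end{abstract}

\section{Introduction}

A player in a repeated game can sometimes settle part of the outcome alone. Press and Dyson \cite{PD} found strategies for the Prisoner's Dilemma that impose a linear relation on the two expected payoffs, and McAvoy and Hauert \cite{MH} extended them to general action spaces under the name \textbf{autocratic strategies}. These strategies are attractive partly because they are simple: the player looks only at the previous round.

When play also changes the state of the environment, one round may not be enough. Palasciano \cite{Pal} studied finite multi-state games with deterministic transitions. He considered the \textbf{opponent agnostic} strategies, for which the expected future utility, given the autocrat's realized action, does not depend on the opponent's current action. His main theorem says that the values they enforce can be enforced with memory $L+1$, where $L$ is the length of the longest path of states in which the autocrat is held to one action. He left the general case open. The agnostic restriction is severe, because such a strategy must work even against an opponent who sees the autocrat's action before choosing his own.

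Other work on exact enforcement uses a more generous notion of memory. Chen et al.\ \cite{Chen} construct strategies with internal memory states in turn-based stochastic games. Dimou and McAvoy \cite{DM} characterize the enforceable constraints of discounted single-state games. Their strategies respond to the player's previous \emph{mixed} action, which can depend on the whole history. Ueda \cite{Ueda} characterizes control by pure strategies in undiscounted games with deterministic transitions, using a running total of the utility or an internal state. Zero-determinant strategies have also been extended to stochastic games by McAvoy et al.\ \cite{PNAS}, and Nakamura and Ueda \cite{NU} study the existence of fair memory-one strategies in a periodic game.

We keep the notion of memory used in \cite{PD,Pal}. The autocrat sees the last $k$ rounds and has neither a clock nor a private state. We ask which values she can enforce exactly.

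\subsection{Description of the Results}

The game has finitely many states $s\in\SSS$, finite action sets $\X_s$ and $\Y_s$, a utility $U(x,y;s)$, transition probabilities $T(s'|x,y;s)$ and a discount factor $\lambda\in(0,1)$. For a function $f$ on the states, put
\[
Q_f(x,y;s)=U(x,y;s)+\lambda\sum_{s'}T(s'|x,y;s)f_{s'}.
\]
Given nonempty sets $\X'_s\subset\X_s$, the fixed point equations of \cite{Pal} take the form
\begin{equation}\label{FPE}
m_s=\min_{x\in\X'_s}\max_{y\in\Y_s}Q_m(x,y;s),\qquad
M_s=\max_{x\in\X'_s}\min_{y\in\Y_s}Q_M(x,y;s).
\end{equation}
They have unique solutions, by contraction. Let $x_s^-$ and $x_s^+$ attain the outer minimum and maximum. We call the game \textbf{strictly agnostic} if these choices can be made so that
\begin{equation}\label{SA}
\max_{y}Q_m(x,y;s)<\min_{y}Q_M(x,y;s)\qquad\text{for all } s\in\SSS,\ x\in\{x_s^-,x_s^+\}.
\end{equation}
The weak form of this inequality is Palasciano's condition for $[m_s,M_s]$ to be enforceable. We call a value \textbf{robust} if, for some $\eps>0$, it stays enforceable when the opponent also publicly adds $+\eps$ or $-\eps$ to the utility in each round.

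Our main result, Theorem \ref{THM_main}, says that in a strictly agnostic game \emph{every} robust value can be enforced with finite memory. This includes the agnostic values in $(m_s,M_s)$, and it can include many more (Example \ref{EX_more}). With random transitions, the weak form of \eqref{SA} does not give finite memory even for agnostic values (Example \ref{EX_tight}).

Behind this is an equivalence, Theorem \ref{THM_equiv}. Consider strategies whose continuation values are all robust. If one finite-memory rule enforces two different values in every state, with only the opening rounds changed, then every compact set of robust values is enforced by a single such rule. Both statements are equivalent to a local condition on games of finite length. They can all fail (Example \ref{EX_fail}).

A patient autocrat needs no agnostic hypothesis. Let $\alpha$ be the largest, over the states, of her limiting min-max levels, and $\beta$ the smallest of her limiting max-min levels. Theorem \ref{THM_patient} says that each average utility in $(\alpha,\beta)$ is enforceable from every state for all $\lambda$ near $1$, with an explicit memory bound that does not depend on $\lambda$. Outside $[\alpha,\beta]$ this is impossible even with unlimited memory.

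Finally, Theorem \ref{THM_undec} shows that no algorithm decides whether an arbitrary enforceable value can be enforced with finite memory, and that no computable bound can replace $L+1$. This holds in the deterministic model of \cite{Pal}, for every fixed rational $\lambda$.

Our positive results do not cover values that are not robust, such as the endpoints of the enforceable interval. For agnostic values in deterministic games, the theorem of \cite{Pal} covers those cases too and gives a shorter memory.

\subsection{Outline of the Proofs}

An autocratic strategy carries a \emph{promise}, the value it still has to enforce. We handle promises by the self-generation method of Abreu, Pearce and Stacchetti \cite{APS}. A finite-memory strategy must eventually forget its promise and still keep it. We therefore call an interval of promises \emph{erasable} if each of them can be kept by playing $R$ rounds and arriving at the same continuation values.

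Suppose every promise has an erasable neighbourhood. We start from a strategy that interpolates between two extreme mixed actions, as in \cite{DM}, and update the weight by Bayes' rule. By a case of Birkhoff's contraction theorem \cite{Bir}, the promise is then determined by the recent past up to an exponentially small error. That error must be repaid exactly. For each action of the opponent we load it onto a single outcome. We choose these outcomes so that an error can survive only along histories that spell a certain marker word, and after each marker the autocrat erases it. Markers are a standard device of symbolic dynamics \cite{LM}, and recognizable action patterns also replace a clock in bounded-recall folk theorems \cite{HO,BCS}.

It remains to find erasable neighbourhoods. For Theorems \ref{THM_main} and \ref{THM_equiv} we show that erasability spreads from one self-generating family of intervals to all robust values. For Theorem \ref{THM_patient}, two potential functions, like those of \cite{Ueda} but for mixed actions, drive the promise into a central region where it can be erased.

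For the negative result we build a game in which two different promises can merge only by tracing a halting run of a two-counter machine \cite{Min}.

\section{Background and Notation}

\subsection{Games, Strategies and Memory}

An \textbf{edge} is a tuple $e=(s,x,y,s')$ with $T_e=T(s'|x,y;s)>0$, and its utility is $U_e=U(x,y;s)$. The set of edges with given $s$ and $y$ is $\EE(s,y)$. For a mixed action $p$ on $\X_s$ we write $p_e=p_xT_e$, a probability distribution on each $\EE(s,y)$. If an object is indexed by states, the subscript $e$ refers to the target state $s'$. For instance, $J_e=J_{s'}$.

A \textbf{history} is a finite path of edges from the initial state. Both players observe it and then choose their actions simultaneously and independently. The total utility of a play $e_0e_1\cdots$ is $\U=\sum_{i\ge0}\lambda^iU_{e_i}$. The average utility, which is the normalization used in \cite{Pal}, is $(1-\lambda)\U$. A behavioural strategy of the autocrat \textbf{enforces} $v$ from $s$ if $\E\U=v$ against every strategy of the opponent. A history is \textbf{accessible} if the strategy gives positive probability to each of the autocrat's actions in it.

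We use the same terms for the \textbf{$R$-round game with terminal values $\omega$}, whose total utility is $\sum_{i<R}\lambda^iU_{e_i}+\lambda^R\omega(e_0\cdots e_{R-1})$. In either game the enforceable values form a convex set, since a lottery over two strategies is equivalent to a behavioural strategy \cite{Kuhn}.

\begin{defn}
For $k\ge1$, a \textbf{memory-$k$ rule} assigns a mixed action to each path of length $k$. A strategy follows the rule, and has \textbf{memory $k$}, if after every history of length at least $k$ it applies the rule to the last $k$ edges. The rule enforces $v$ from $s$ if some strategy that follows it does.
\end{defn}

\subsection{Promises and Robust Values}

A \textbf{move} $(p,w)$ in state $s$ consists of a mixed action $p$ and a continuation value $w_e$ for each edge leaving $s$. It \textbf{generates} $v$ if
\begin{equation}\label{BELL}
v=\sum_{e\in\EE(s,y)}p_e\,(U_e+\lambda w_e)\qquad\text{for all }y\in\Y_s.
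\end{equation}
The values $w_e$ with $p_e=0$ play no role and may be reset freely. If $(p^0,w^0)$ and $(p^1,w^1)$ generate $v^0$ and $v^1$, then $(1-\theta)v^0+\theta v^1$ is generated by their \textbf{$\theta$-mixture}
\begin{equation}\label{MIX}
p=(1-\theta)p^0+\theta p^1,\qquad w_e=(1-\theta_x)w^0_e+\theta_xw^1_e,\qquad \theta_x=\theta p^1_x/p_x,
\end{equation}
where $x$ is the autocrat's action in $e$. The next lemma is the usual Bellman principle; compare \cite[Theorem 2.1]{Pal}.

\begin{lem}[Promises]\label{LEM_promise}
If a strategy enforces a value, then after each accessible history $h$ its continuation enforces some value $W(h)$, called the \textbf{promise}. Its mixed action at $h$ and the values $W(he)$ generate $W(h)$. The same holds in $R$-round games. Conversely, if a bounded function $W$ has this generating property at all accessible histories, then the strategy enforces the initial value of $W$.
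\end{lem}
\begin{proof}
Let the opponent play his actions from $h$, so that $h$ has positive probability. Changing his play only after $h$ changes $\E\U$ by a positive multiple of the change in the continuation value. That value is therefore constant, and conditioning on the next round gives \eqref{BELL}. For the converse, iterate \eqref{BELL} and use $\lambda^i\sup|W|\to0$.
\end{proof}

Let $J=(J_s)$ be a family of compact intervals, some possibly empty, with lengths $|J_s|$. A move \textbf{lands in} $J$ if $w_e\in J_e$ whenever $p_e>0$. The family is \textbf{self-generating} if both endpoints of each nonempty $J_s$ are generated by moves landing in $J$. It is \textbf{strict} if these moves land in $\inte J$ and the nonempty intervals have positive length. By \eqref{MIX}, every point of $J_s$ then has a move of the same kind. By Lemma \ref{LEM_promise}, the points of a self-generating family are enforceable. A family is \textbf{full} if all its intervals have positive length.

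\begin{lem}[Robust values]\label{LEM_robust}
A value $v$ is robust in state $s$ if and only if $v\in J_s$ for some strict family $J$. If every state has a robust value, then the following also hold.
\begin{enumerate}
\item[(a)] Any compact sets of robust values, one for each state, lie in the interior of a full strict family.
\item[(b)] A value generated by a move with robust continuation values is robust.
\item[(c)] The endpoints of a full strict family $J$ are generated by moves that land in $\inte J$ and give every action positive probability.
\end{enumerate}
\end{lem}
\begin{proof}
If $J$ is strict and $\eps$ is small, the autocrat can offset an addition of $\pm\eps$ by adding $\mp\eps/\lambda$ to the continuation values. So $J$ is self-generating in the altered game.

Conversely, fix $\eps$ and let $H_s=[a_s,b_s]$ be the closure of the set of values enforceable from $s$ in the altered game, when this set is nonempty. For any such value $u$, Lemma \ref{LEM_promise} gives a mixed action $p$ that leads only to states where $H$ is nonempty and satisfies, for every $y$,
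\[
\sum_{e\in\EE(s,y)} p_e(U_e+\lambda a_e)\le u-\eps,\qquad \sum_{e\in\EE(s,y)} p_e(U_e+\lambda b_e)\ge u+\eps .
\]
Hence every number within $\eps$ of $u$ is generated in the original game by a move landing in $H$. Widening each nonempty $H_s$ by $\eps/2$ on both sides gives a strict family.

The statewise convex hull of two strict families is strict. A strict family also stays strict when slightly widened, since adding $t/\lambda$ to all $w_e$ adds $t$ to the value generated. This proves (a). For (b), put the continuation values in the interior of a full strict family $J$, and replace $J_s$ by its convex hull with the generated value. For (c), give the unused edges interior values, perturb $p$, and restore \eqref{BELL} by a small shift of the $w_e$ for each $y$.
\end{proof}

We can always arrange that every state has a robust value, by pruning the other states and all actions of the autocrat that can lead to them. The moves of a strict family never use these actions, so the robust values do not change. We say that a value is enforced \textbf{robustly} if all promises of the strategy are robust.

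\begin{lem}[Wider successors]\label{LEM_wider}
Suppose $|J_s|>0$, and both endpoints of $J_s$ are generated by moves that land in $J$ and use the same mixed action $p$. Then each $\EE(s,y)$ contains an edge with $p_e>0$ and $|J_e|>|J_s|$.
\end{lem}
\begin{proof}
Subtracting the two instances of \eqref{BELL} gives $|J_s|\le\lambda\sum_{e\in\EE(s,y)}p_e|J_e|$.
\end{proof}

For lower bounds we need one more notion. Fix a memory-$k$ strategy that enforces some value. A \textbf{conflict} is a pair of accessible histories $(h,h')$ that end in the same state with different promises. Its \textbf{height} is the greatest length of a path $d$ for which $(hd,h'd)$ is a conflict. The height is less than $k$, since after $k$ common edges the two continuation strategies coincide.

\section{Enforcement with Finite Memory}

\subsection{The Main Theorems}

Throughout this section the game is finite and its transitions may be random. The three theorems below are proved in Section \ref{SEC_proofs}.

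\begin{theorem}[Finite memory for all robust values]\label{THM_main}
In a strictly agnostic game, every robust value can be enforced with finite memory, and every value in $(m_s,M_s)$ is robust. Moreover, given a compact set of robust values in each state, a single finite-memory rule enforces all of them.
\end{theorem}

The agnostic hypothesis is one way of meeting the following criterion.

\begin{theorem}[The criterion]\label{THM_equiv}
Suppose every state has a robust value. The following are equivalent.
\begin{enumerate}
\item[(i)] Some finite-memory rule robustly enforces two different values from every state.
\item[(ii)] For each state $s$ and each robust value $v$ there, some $R$-round game from $s$ with robust terminal values has $v$ in the interior of its set of enforceable values.
\item[(iii)] Given a compact set of robust values in each state, a single finite-memory rule robustly enforces all of them.
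\end{enumerate}
\end{theorem}

Let $v^+_\lambda(s)$ and $v^-_\lambda(s)$ be the values of the zero-sum games from $s$ in which the autocrat respectively maximizes and minimizes $(1-\lambda)\E\U$ \cite{Sha}. Both converge as $\lambda\to1$ \cite{BK}. Put
\[
\alpha=\max_s\lim_{\lambda\to1}v^-_\lambda(s),\qquad \beta=\min_s\lim_{\lambda\to1}v^+_\lambda(s).
\]
We say that $v$ has \textbf{margin} $\eta>0$ \textbf{at scale} $B$ if there are numbers $\varphi_s^\pm$, and mixed actions $p^\pm$ in each state, such that $|U-v|\le B$, $|\varphi^\pm|\le B$, and for all $s$ and $y$,
\begin{equation}\label{MARGIN}
\sum_{e\in\EE(s,y)}p^+_e(U_e-v+\varphi^+_e)\ge\varphi^+_s+2\eta,\qquad
\sum_{e\in\EE(s,y)}p^-_e(U_e-v+\varphi^-_e)\le\varphi^-_s-2\eta.
\end{equation}
Let $A=\max_s|\X_s|$ and $\tau=\min_eT_e$. All implied constants below are absolute.

\begin{theorem}[Patient autocrats]\label{THM_patient}
If $\alpha<v<\beta$, then $v$ has some margin $\eta$ at some scale $B$. For any such $\eta$ and $B$, and every $\lambda$ with
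\[
\frac{1-\lambda}{\lambda}\le\frac{\eta}{(4|\SSS|+20)B},
\]
the autocrat can enforce $(1-\lambda)\E\U=v$ from every state with memory
\[
O\!\left(|\SSS|^4\,(B/\eta)^3\,\log^2\frac{2AB}{\tau\eta}\right).
\]
Conversely, if arbitrary strategies can enforce this equation from every state for discount factors arbitrarily close to $1$, then $\alpha\le v\le\beta$.
\end{theorem}

\subsection{Erasable Intervals}

Fix a full strict family $J$.

\begin{defn}
An interval is \textbf{erasable} in state $s$ with \textbf{depth} $R$ if all its points are enforceable in one and the same $R$-round game from $s$, whose terminal values lie in the intervals of $J$ at the terminal states. The open set of points having an erasable neighbourhood in $s$ is denoted $K_s$.
\end{defn}

The depth can always be increased: append to each terminal value a move that generates it and lands in $J$. In the same way, a single point of $J_s$ is erasable with any depth. Enlarging $J$ preserves erasability.

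\begin{lem}[Propagation]\label{LEM_prop}
Let $(p,w)$ generate $v$ in state $s$ and land in $J$. Suppose each $\EE(s,y)$ contains an edge $e$ such that $\lambda p_e\ge\pi>0$ and $[w_e-\eps,w_e+\eps]$ is erasable with depth $R$ in the target of $e$. Then $[v-\pi\eps,v+\pi\eps]$ is erasable with depth $R+1$. In particular, $v\in K_s$ if each $\EE(s,y)$ contains an edge with $p_e>0$ and $w_e\in K_e$.
\end{lem}
\begin{proof}
Select one such edge for each $y$. After a selected edge, use the terminal values of its erasable interval. After any other edge, use terminal values for which $w_e$ is enforceable in $R$ rounds. To enforce $v+t$ with $|t|\le\pi\eps$, play $p$ and then enforce $w_e+t/(\lambda p_e)$ after the selected edges and $w_e$ after the others.
\end{proof}

\begin{lem}[Spreading]\label{LEM_spread}
Let $G$ be a full self-generating family with $G_s\subset\inte J_s$ and $\inte G_s\subset K_s$ for all $s$. Then $J_s\subset K_s$ for all $s$.
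\end{lem}
\begin{proof}
Suppose the compact set $F=\{(s,v):v\in J_s\setminus K_s\}$ is nonempty. The intervals $(1-t)G_s+tJ_s$ grow strictly at both ends as $t$ runs from $0$ to $1$. Let $t$ be the least parameter for which they meet $F$, and call the resulting family $H$. Then $\inte H_s\subset K_s$ for all $s$. This holds by hypothesis if $t=0$ and by minimality otherwise. Among the points $(s,v)\in F$ with $v\in H_s$, choose one with $|J_s|$ largest.

Write $v=(1-t)g+tu$ with $g\in G_s$ and $u\in J_s$. Let $(p,w)$ be the $t$-mixture of a move for $g$ landing in $G$ and a move for $u$ landing in $\inte J$. Give the edges with $p_e=0$ values in $G$. Then $w_e\in\inte J_e$ for all $e$. The weights in \eqref{MIX} satisfy $\sum_xp_x\theta_x=t$, so some action $x_0$ has $p_{x_0}>0$ and $\theta_{x_0}\le t$. Every edge with action $x_0$ has $w_e\in H_e$.

If $\EE(s,y)$ consists of one edge $e$, then $\X_s=\{x_0\}$. Lemma \ref{LEM_wider} gives $|J_e|>|J_s|$, so $w_e\in K_e$ by the choice of $(s,v)$.

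If $\EE(s,y)$ has at least two edges, it contains distinct edges $c$ and $a$ with $w_c\in H_c$ and $p_a>0$. Indeed, if at least two edges have positive probability, take $c$ with action $x_0$. Otherwise take $c$ of probability zero.

Now mix $p$ with the uniform distribution, giving the latter weight $\rho>0$. This changes nothing if $\X_s=\{x_0\}$. For each $y$ of the second kind, move $w_c$ by at most $\rho$ into $\inte H_c$, and adjust $w_a$ to restore \eqref{BELL}. The adjustment tends to $0$ with $\rho$, so for small $\rho$ the new move lands in $J$. Every edge now has positive probability, and Lemma \ref{LEM_prop} gives $v\in K_s$. This is a contradiction.
\end{proof}

\subsection{Construction of the Rule}

Let $J^\gamma_s$ be $J_s$ with a fraction $\gamma$ of its length removed from each end.

\begin{theorem}[From erasability to finite memory]\label{THM_rule}
Let $J$ be a full strict family with all $|J_s|\le D$. Suppose that $\gamma,\pi\in(0,\frac12)$, $\eps>0$ and $R\ge1$ satisfy the following.
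\begin{enumerate}
\item[(H1)] The endpoints of each $J_s$ are generated by moves $(p^\pm,w^\pm)$ with $\lambda p^\pm_e\ge\pi$ and $w^\pm_e\in J^\gamma_e$ for every edge leaving $s$.
\item[(H2)] For each $v\in J^\gamma_s$, the interval $[v-\eps,v+\eps]$ lies in $J_s$ and is erasable with depth $R$.
\end{enumerate}
Then one rule robustly enforces every value of every $J_s$, and its memory is
\[
O\!\left(\frac{|\SSS|}{\gamma}\,\log\frac1\pi\,\Big(R+\frac1\gamma\log\frac{D}{\gamma\eps}\Big)\right).
\]
\end{theorem}

Each $v\in J_s$ is generated by a mixture \eqref{MIX} of the two endpoint moves. Denote its mixed action by $p(v)$ and its continuation values by $f_e(v)$. Thus $\lambda p_e(v)\ge\pi$, and $f_e$ maps $J_s$ into $J_e^\gamma$. For a path $c$, let $f_c$ be the composition of these maps along $c$.

\begin{lem}[Contraction]\label{LEM_contract}
If $c$ has length $n\ge1$, then the range of $f_c$ has diameter at most $\Delta_n=(D/\gamma)(1-2\gamma)^{n-1}$.
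\end{lem}
\begin{proof}
Rescale each interval to $[0,1]$ and use the coordinate $\log\frac{\theta}{1-\theta}$. The map $f_e$ has two parts. The first, $\theta\mapsto\theta_x$, is a translation in this coordinate. The second has the form $\theta\mapsto\theta'=(1-\theta)a+\theta b$ with $a,b\in[\gamma,1-\gamma]$. Put $P=\sqrt{b(1-a)}$ and $Q=\sqrt{a(1-b)}$, which also lie in $[\gamma,1-\gamma]$. Then $b-a=P^2-Q^2$, and the inequality of arithmetic and geometric means gives $\theta'(1-\theta')\ge\theta(1-\theta)(P+Q)^2$. So the derivative of the second part in the logarithmic coordinate has absolute value
\[
\frac{|b-a|\,\theta(1-\theta)}{\theta'(1-\theta')}\le\frac{|P-Q|}{P+Q}\le1-2\gamma .
\]
After the first edge, the range has diameter at most $2\log\frac{1-\gamma}{\gamma}\le2/\gamma$ in this coordinate. Returning to the original scale multiplies distances by at most $D/4$.
\end{proof}

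\begin{proof}[Proof of Theorem \ref{THM_rule}]
Let $n$ be least with $\Delta_n\le\eps/2$, and put
\[
N=n+R,\qquad \ell=(N+1)|\SSS|+R.
\]
Let $j>\ell$ be least such that $\delta=\Delta_{j-\ell}$ satisfies
\begin{equation}\label{DELTA}
4\delta\pi^{-\ell}\le\eps/2 .
\end{equation}
The rule will have memory $k=j+\ell+R$. Since $n=O(\gamma^{-1}\log\frac{D}{\gamma\eps})$ and $j=O(\gamma^{-1}\ell\log\frac1\pi)$, this is the stated bound.

\medskip\noindent\underline{Step 1: Markers.}
In each set $\EE(s,y)$ with at least two edges, label one edge $1$ and the others $0$. Leave all other edges unlabelled. An unlabelled edge leaves a state where the autocrat has one action, so it leads to a strictly wider interval by Lemma \ref{LEM_wider}. Hence any $|\SSS|$ consecutive edges include a labelled one.

A \textbf{marker} is a path whose first and last edges are labelled and whose labels read $10^N$, that is, a one followed by $N$ zeros. Its length is between $N+1$ and $N|\SSS|+1$, and two occurrences of markers never overlap. A path is \textbf{marked} if it ends with a marker. It is \textbf{ordinary} if it is not of the form $gd$ with $g$ marked and $0\le|d|<R$. It is \textbf{settled} if it is ordinary or marked. These properties depend only on the last $\ell$ edges. Since markers end at least $N+1$ rounds apart:
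\begin{itemize}
\item adding one edge to an ordinary path gives a settled path;
\item adding $R$ edges to a marked path gives an ordinary path;
\item each of the last $n$ edges of a marked path was added to an ordinary path.
\end{itemize}

\noindent\underline{Step 2: Reference values.}
For each path $c$ of length $n$, fix a point $v_c$ in the range of $f_c$. By (H2), fix terminal values $\omega_c$ that erase $I_c=[v_c-\eps,v_c+\eps]$ with depth $R$, and fix an $R$-round enforcing strategy for each point of $I_c$.

For a settled path $g$ starting in $s$, and for $u\in J_s$, define $V_u(g)$ recursively. On the empty path it equals $u$, and
\begin{align*}
V_u(ge)&=f_e(V_u(g)) &&\text{if $g$ is ordinary,}\\
V_u(gd)&=\omega_c(d) &&\text{if $g$ is marked, $c$ is its last $n$ edges, and $|d|=R$.}
\end{align*}
These values lie in $J$. If $g$ is marked, then $V_u(g)$ lies in the range of $f_c$, so
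\begin{equation}\label{NEAR}
|V_u(g)-v_c|\le\eps/2 .
\end{equation}
We claim that if two settled paths $g,g'$ have the same last $j$ edges, then for any starting values $u,u'$,
\begin{equation}\label{FADE}
|V_u(g)-V_{u'}(g')|\le\delta .
\end{equation}
If the common suffix contains a marker followed by $R$ more edges, the two recursions agree at the end of those edges and from then on. Otherwise, since the paths are settled, a marker inside the suffix can only be at its very end. Any other marker starts before the suffix, and so ends no later than edge $N|\SSS|$ of the suffix. In both paths, therefore, each of the last $j-\ell$ edges was added to an ordinary path. Lemma \ref{LEM_contract} now gives \eqref{FADE}.

\medskip\noindent\underline{Step 3: The strategy.}
Fix an initial state $s_0$ and a target $v\in J_{s_0}$, and write $V=V_v$. For an ordinary history $h$, define $\hat V(h)=V(h)$ if $|h|<j$. If $|h|\ge j$, define $\hat V(h)=V_u(g)$, where $g$ consists of the last $j$ edges of $h$ and $u$ is the midpoint of the interval at the first state of $g$. By \eqref{FADE},
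\begin{equation}\label{HAT}
|\hat V(h)-V(h)|\le\delta,\qquad |f_e(\hat V(h))-V(he)|\le\delta .
\end{equation}

For an ordinary history $h$ ending in $s$, select one edge of each $\EE(s,y)$ as the \textbf{carrier}. If there is only one edge, select it. Otherwise select a fixed edge labelled $0$ if the labels of $h$ end in $10^i$ for some $0\le i<N$, and select the edge labelled $1$ if they do not. The selection depends only on the last $\ell$ edges. A run of consecutive carriers reaches a marked history within $N+1$ labels, so it has length at most $\ell$.

Define $W$ on settled histories, starting from $v$ at the empty history. If $h$ is ordinary, put
\begin{equation}\label{W}
W(he)=f_e(\hat V(h))+
\begin{cases}
\dfrac{W(h)-\hat V(h)}{\lambda\,p_e(\hat V(h))}&\text{if $e$ is a carrier,}\\[2ex]
0&\text{otherwise.}
\end{cases}
\end{equation}
If $h$ is marked, with last $n$ edges $c$, put $W(hd)=\omega_c(d)$ for $|d|=R$.

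To bound the error, let $Z=|W-V|+3\delta$. At the start, and $R$ rounds after a marked history, $Z=3\delta$. After a step from an ordinary history that is not a carrier, $Z\le4\delta$. After a carrier, \eqref{HAT} and $\pi\le\frac12$ give
\[
Z(he)\le4\delta+\frac{Z(h)-2\delta}{\pi}\le\frac{Z(h)}{\pi}.
\]
Hence $|W-V|\le4\delta\pi^{-\ell}\le\eps/2$ at all settled histories, by \eqref{DELTA}. After a step from an ordinary history $V$ lies in $J^\gamma$, and at the other settled histories $W=V$. So $W$ lies in $J$, by (H2). At a marked history $W(h)\in I_c$, by \eqref{NEAR}.

The autocrat plays as follows. At an ordinary history she plays $p(\hat V(h))$. From a marked history she plays, for $R$ rounds, the fixed strategy that enforces $W(h)$ with terminal values $\omega_c$.

\medskip\noindent\underline{Step 4: Enforcement.}
At an ordinary history, the move with continuation values $f_e(\hat V(h))$ generates $\hat V(h)$. There is exactly one carrier for each $y$, so the move with continuation values \eqref{W} generates $W(h)$. Let $t_0=0<t_1<\cdots$ be the rounds at which the history is settled, and let $h_0,h_1,\ldots$ be those histories. Against any opponent, induction on $r$ gives
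\[
v=\E\Big[\sum_{i<t_r}\lambda^iU_{e_i}+\lambda^{t_r}W(h_r)\Big].
\]
Since $W$ is bounded and $t_r\ge r$, we get $\E\U=v$. The same argument shows that $W$ is the promise at each accessible settled history. These promises lie in $J$ and so are robust. The promises inside the $R$-round blocks are robust by backward induction, using Lemmas \ref{LEM_promise} and \ref{LEM_robust}(b).

\medskip\noindent\underline{Step 5: Memory.}
Let $h$ be settled with $|h|\ge j+\ell+1$. Remove its final run of carriers, which has at most $\ell$ edges. At the remaining history, $W$ is either a terminal value $\omega_c(d)$ or is given by the second case of \eqref{W}. Either way it is a function of the last $j+1$ edges of that history. Applying \eqref{W} along the run shows that $W(h)$ is a function of the last $j+\ell+1$ edges of $h$. This function does not involve $s_0$ or $v$.

The mixed action at an ordinary history of length at least $j$ depends only on its last $j$ edges. Inside a block it depends on $c$, on $W$ at the marked history, and on the fewer than $R$ edges played since. Hence the strategies for all $s_0$ and $v$ follow one rule of memory $j+\ell+R$.
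\end{proof}

\begin{cor}\label{COR}
Under the hypotheses of Lemma \ref{LEM_spread}, one finite-memory rule robustly enforces every value of every $J_s$.
\end{cor}
\begin{proof}
Lemma \ref{LEM_robust}(c) gives (H1) for some $\gamma$ and $\pi$. By Lemma \ref{LEM_spread}, each compact set $J_s^\gamma$ is covered by finitely many open erasable intervals. This gives (H2) for small $\eps$ and large $R$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{SEC_proofs}

\begin{proof}[Proof of Theorem \ref{THM_main}]
By \eqref{FPE} and \eqref{SA} we have $m_s<M_s$. For all small $t>0$ and all $y$,
\[
Q_m(x_s^+,y;s)+\lambda t<M_s-t<Q_M(x_s^+,y;s)-\lambda t .
\]
The same inequalities hold with $x_s^-$ in place of $x_s^+$ and $m_s+t$ in place of $M_s-t$. So the family $G_s=[m_s+t,M_s-t]$ is full and strict, with endpoint moves that use the pure actions $x^\pm_s$. In particular the values in $(m_s,M_s)$ are robust. Fix such a $t$, and take a full strict family $J$ whose interior contains $G$ and the given compact sets.

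We show that $\inte G_s\subset K_s$, by downward induction on $|G_s|$. If $x_s^-\ne x_s^+$, the two endpoint moves use disjoint sets of edges. Their continuation values then define a single one-round game in which all of $G_s$ is enforceable. If $x_s^-=x_s^+$, each $v\in G_s$ is generated by a move that uses this action and lands in $\inte G$. By Lemma \ref{LEM_wider}, for each $y$ this move has an edge of positive probability with $|G_e|>|G_s|$. The induction hypothesis and Lemma \ref{LEM_prop} give $v\in K_s$. Corollary \ref{COR} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_equiv}]
(i)$\Rightarrow$(ii). Take $2|\SSS|$ strategies as in (i), all following one memory-$k$ rule. After $k$ or more rounds, the promise of any of them is a function $\omega$ of the last $k$ edges, and this function is the same for all of them. So they have finitely many promises. Let $G_s$ be the convex hull of their promises in state $s$. The family $G$ is full, consists of robust values, and is self-generating by Lemma \ref{LEM_promise}.

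Extend $\omega$ to all paths of length $k$, with values in $G$. Each endpoint of $G_s$ is the promise at some history, and the next $k$ rounds of play enforce it with terminal values $\omega$. By convexity, all of $G_s$ is enforceable in that $k$-round game. Now apply Lemma \ref{LEM_spread} to a full strict family whose interior contains $G$ and the given value $v$.

(ii)$\Rightarrow$(iii). Take any full strict family $G$. Cover its intervals by finitely many of the open intervals provided by (ii). Choose a full strict $J$ whose interior contains $G$, the given compact sets, and the finitely many terminal values used. Then $G_s\subset K_s$ for all $s$, and Corollary \ref{COR} applies.

(iii)$\Rightarrow$(i). Every state has two different robust values, by Lemma \ref{LEM_robust}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_patient}]
An average utility enforceable from $s$ lies between $v_\lambda^-(s)$ and $v_\lambda^+(s)$. This proves the converse statement.

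Let $\alpha<v<\beta$. Choose $\mu\in(0,1)$ and $\eta>0$ such that $v^-_\mu(s)+2\eta\le v\le v_\mu^+(s)-2\eta$ for all $s$. Shapley's equation \cite{Sha} gives mixed actions $p^+$ with
\[
v^+_\mu(s)\le\sum_{e\in\EE(s,y)}p_e^+\big((1-\mu)U_e+\mu v_\mu^+(s')\big)\qquad\text{for all }s,y,
\]
where $s'$ is the target of $e$. Dividing by $1-\mu$ gives the first half of \eqref{MARGIN}, with $\varphi^+=\mu v^+_\mu/(1-\mu)$. The second half is symmetric.

Now fix any margin $\eta$ and scale $B$. Replacing $U$ by $U-v$, we may assume $v=0$. Note that $2\eta\le3B$ and $\lambda\ge\frac12$. Mix each $p^\pm$ with the uniform distribution, giving the latter weight $\eta/(4B)$. Then \eqref{MARGIN} holds with $\eta$ in place of $2\eta$, and $\lambda p^\pm_e\ge\pi=\tau\eta/(8AB)$. Put
\[
C=(2|\SSS|+6)B,\qquad J_s=[\varphi_s^--C,\ \varphi_s^++C].
\]
Each $J_s$ contains $[-C+B,C-B]$, and in particular $0$. The assumption on $\lambda$ says that
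\begin{equation}\label{LAM}
\tfrac{1-\lambda}{\lambda}(C+4B)\le\eta/2\le B .
\end{equation}

\noindent\underline{Outer promises.}
Let $u\in J_s$ with $u>3B$. Its \emph{level} $z=u-\varphi_s^+$ lies in $(2B,C]$. Play $p^+$, and on $\EE(s,y)$ put $w_e=\varphi_e^++z_y$, with $z_y$ chosen so that \eqref{BELL} holds. With sums over $\EE(s,y)$, let $b_y=\sum p_e^+(U_e+\varphi_e^+)-\varphi_s^+\in[\eta,3B]$. Then
\[
z_y=z-b_y+\tfrac{1-\lambda}{\lambda}\Big(z-b_y+\sum p^+_e\varphi^+_e\Big),
\]
and \eqref{LAM} gives $z-4B\le z_y\le z-\eta/2$. Thus $w_e>-3B$, and the level has dropped by at least $\eta/2$. Promises below $-3B$ are treated symmetrically, using $p^-$ and $\varphi^-$. Repeating these moves brings any promise into $[-3B,3B]$ within $\lceil2C/\eta\rceil$ rounds, along every path. At the endpoints of $J_s$ the moves land at distance at least $\eta/2$ from both ends of $J_e$. So $J$ is full and strict, and (H1) holds with $D=2(C+B)$ and $\gamma=\eta/(2D)$.

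\medskip\noindent\underline{Central promises.}
Let $r(s)\le|\SSS|-1$ be the number of states whose interval is wider than $J_s$. We claim that each $u$ with $|u|\le(2|\SSS|+1-2r(s))B$ has an erasable neighbourhood in $s$ of radius $B\pi^{r(s)}$ and depth $r(s)+1$. By \eqref{LAM}, the number $(u-U_e)/\lambda$ is within $2B$ of $u$ whenever $|u|\le C$.

Suppose the autocrat has at least two actions in $s$, and put $H=(2|\SSS|+2)B$. Use the terminal values $(H-U_e)/\lambda$ after one action and $(-H-U_e)/\lambda$ after the others. They lie in $J$, and they erase $[-H,H]$ with depth $1$. This proves the claim for such states. If she has only one action, generate $u$ by $w_e=(u-U_e)/\lambda$. By Lemma \ref{LEM_wider}, each $\EE(s,y)$ contains an edge to a state with smaller $r$. The claim follows by induction on $r(s)$ and Lemma \ref{LEM_prop}.

\medskip
The claim covers $[-3B,3B]$ in every state. Applying Lemma \ref{LEM_prop} along the outer moves, we obtain (H2) with $R=|\SSS|+\lceil2C/\eta\rceil$ and $\eps=\gamma B\pi^R$. Here $\gamma^{-1}=O(|\SSS|B/\eta)$, $R=O(\gamma^{-1})$ and $\log\frac{D}{\gamma\eps}=O(\gamma^{-1}\log\frac1\pi)$. Theorem \ref{THM_rule} gives memory $O(|\SSS|\gamma^{-3}\log^2\frac1\pi)$, as required.
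\end{proof}

\subsection{Examples}

\begin{exmp}[Values that are not agnostic]\label{EX_more}
Consider the single-state game in which the autocrat picks a row of
\[
\begin{pmatrix}2&-2&0\\-1&3&2\\-3&1&-2\end{pmatrix}.
\]
An opponent who sees the row can make every round's utility at least $1$, or at most $-1$. So there are no agnostic values for any $\lambda$. Mixing the first two rows equally gives $(\frac12,\frac12,1)$, and mixing the first and third gives its negative. By Theorem \ref{THM_patient}, every average utility in $(-\frac12,\frac12)$ is enforceable with bounded memory as $\lambda\to1$.

Now add two constant rows with entries $\frac14$ and $-\frac14$, and take $\lambda=\frac12$. The game becomes strictly agnostic, and the agnostic values of $\E\U$ are $[-\frac12,\frac12]$. The two mixtures above show that $[-c,c]$ is a strict family for $\frac23<c<1$. So Theorem \ref{THM_main} gives finite memory on all of $(-1,1)$.
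\end{exmp}

In the next two examples $\lambda=\frac12$, and $u$ is an absorbing state in which the autocrat alone chooses the utility $\pm1$. The values enforceable from $u$ are $[-2,2]$.

\begin{exmp}[Weak inequalities do not suffice]\label{EX_tight}
In state $t$ nobody has a choice, the utility is $0$, and play moves to $t$ or $u$ with equal probability. In the initial state $a$ the opponent chooses the utility $\pm\frac13$, and play moves to $t$. Then $[m_t,M_t]=[-\frac23,\frac23]$ and $m_a=M_a=0$. Inequality \eqref{SA} is strict in $t$ and $u$ and becomes an equality in $a$. The value $0$ is agnostic. The only way to enforce it is to play forever in $u$ the sign opposite to the opponent's first choice. The stay in $t$ can be arbitrarily long, so no finite memory suffices.
\end{exmp}

\begin{exmp}[Robustness alone does not suffice]\label{EX_fail}
In state $s$ the autocrat picks $x=\pm1$. The opponent's actions $1$ and $2$ give utilities $4x$ and $2x$ and keep play in $s$. His action $3$ gives utility $0$ and leads to $u$, so all promises in $s$ lie in $[-1,1]$. The mixed action with mean $v/3$ generates $v$, with continuation values $-2v/3$, $2v/3$ and $2v$ after his three actions. Hence all of $(-1,1)$ is robust in $s$.

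Yet only $0$ can be enforced from $s$ with finite memory. Subtracting the equations \eqref{BELL} for $y=1$ and $y=2$ gives
\[
\sum_xp_x\big(2x+\tfrac12(w_{x,1}-w_{x,2})\big)=0 .
\]
Each bracket has the sign of $x$. So both actions are played, and the four values $w_{x,y}$ determine $p$ and the promise. In a conflict at $s$ of least height these four values would agree, which is impossible. The promise in $s$ is therefore a constant $v$. If $\bar x$ is the mean action, then $v=4\bar x+v/2=2\bar x+v/2$, and so $v=0$.
\end{exmp}

\section{The Absence of an Algorithm}

The agnostic values of a deterministic game can be found from fixed point equations \cite{Pal}. The values enforceable with finite memory have no effective description.

\begin{theorem}[Undecidability]\label{THM_undec}
Fix a rational $\lambda\in(0,1)$. From a two-counter machine one can compute a finite game, with deterministic transitions, rational utilities and a given initial state, such that:
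\begin{enumerate}
\item[(a)] the value $0$ is enforceable;
\item[(b)] if the machine halts, then $0$ is enforceable with finite memory;
\item[(c)] if $0$ is enforceable with memory $k$, then the machine halts within $k$ steps.
\end{enumerate}
Hence it is undecidable whether an enforceable value can be enforced with finite memory. Moreover, no computable function of the game bounds the memory needed in the cases where it is finite.
\end{theorem}

A two-counter machine has finitely many instructions. Each one halts, or increments a counter and passes to another instruction, or tests a counter. A test passes to one instruction if the counter is zero. Otherwise it decrements the counter and passes to another. It is undecidable whether a machine started with empty counters halts \cite{Min}, so the last two assertions follow from (a)--(c). As in \cite{Min}, we encode the counters $(a,b)$ by $2^a3^b$, and we refer to a counter by its prime $r\in\{2,3\}$.

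\subsection{A System of Interval Maps}

We first translate the machine into a finite set of \textbf{nodes}, each with finitely many \textbf{options}. An option has a domain $[a,b]\subset[0,1]$ with rational endpoints $a<b$, and a finite list of successors $(t',\mu)$. Here $t'$ is a node and $\mu:[a,b]\to[0,1]$ is an injective M\"obius map with rational coefficients.

Acceptance is defined by induction. A set $I\subset[0,1]$ is \textbf{accepted} at node $t$ with depth $d\ge1$ if $t$ has an option whose domain contains $I$ and such that, for each of its successors $(t',\mu)$, the set $\mu(I)$ is accepted at $t'$ with depth less than $d$. Options with no successors start the induction.

We describe points by the coordinate $\xi=v/(1-v)\in[0,\infty]$. Increasing affine maps of $\xi$ are injective M\"obius maps of $v$. The nodes are $\hub$, $\zoom$, $\whole$ and the instructions of the machine, the first of which is $l_0$. Each line of the table is an option, and each successor is given by its node and its new value of $\xi$.
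\begin{center}
\begin{tabular}{l|l|l}
node & domain & successors\\ \hline
$\hub$ & $0\le v\le1$ & $(\zoom,\ v)$\\ \hline
$\zoom$ & $0\le\xi\le1$ & $(\zoom,\ \xi/2)$\\
 & $0\le\xi\le1$ & $(l_0,\ 1+\xi/2)$\\ \hline
$\whole$ & $0\le\xi\le1/4$ & none\\
 & $1\le\xi\le\infty$ & $(\whole,\ \xi-1)$\\ \hline
halt & $0\le\xi\le\infty$ & none\\ \hline
increment $r$, go to $l$ & $0\le\xi\le\infty$ & $(\whole,\ \xi)$, $(l,\ r\xi)$\\ \hline
test $r$: go to $l'$ if zero, & $0\le\xi\le\infty$ & $(\whole,\ \xi/r)$, $(l,\ \xi/r)$\\
else decrement and go to $l$ & $i\le\xi\le\infty$ & $(\whole,\ (\xi-i)/r)$, $(l',\ \xi)$
\end{tabular}
\end{center}
The last line stands for one option for each $i=1,\ldots,r-1$. Note that $\hub$ is never a successor.

\begin{lem}\label{LEM_machine}
If some point is accepted at $\hub$ with depth $d$, then the machine halts within $d$ steps. If the machine halts, then the whole interval $[0,1]$ is accepted at $\hub$.
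\end{lem}
\begin{proof}
The points accepted at $\whole$ are those with $\xi\in[q,q+\frac14]$ for an integer $q\ge0$. Suppose a point with $\lfloor\xi\rfloor=2^a3^b$ is accepted at an instruction. We use $r/4<1$. For an increment, the successor at $\whole$ forces $\lfloor r\xi\rfloor=r\lfloor\xi\rfloor$. For a test, it forces the option used to match the residue of $\lfloor\xi\rfloor$ modulo $r$, and in the divisible case $\lfloor\xi/r\rfloor=\lfloor\xi\rfloor/r$. In each case the other successor encodes the machine's next configuration and is accepted with smaller depth. Acceptance at $\hub$ leads through $\zoom$ to acceptance at $l_0$ of a point with $\lfloor\xi\rfloor=1$. This proves the first statement.

Suppose the machine halts. Backward induction along its run shows that at each configuration, with code $q$, the interval $q\le\xi\le q+\delta$ is accepted for all small $\delta>0$. In particular this holds at $l_0$ with $q=1$. By using the first option of $\zoom$ often enough before the second, we send the whole domain of $\hub$ into that interval.
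\end{proof}

\subsection{The Game}

The autocrat will be able to mix options. We add checks that prevent her from doing so while she is merging two promises.

Fix a node $t$ whose options have domains $[a_i,b_i]$. Consider probability vectors $z=(z_{i0},z_{i1})_i$, and put
\[
\sigma_i=z_{i0}+z_{i1},\qquad v(z)=\sum_i(a_iz_{i0}+b_iz_{i1}).
\]
A \textbf{probe} consists of a target node and two rational affine functions with $0\le\num(z)\le\den(z)\le1$ on these vectors. Each option $i$ contributes the following probes.
\begin{enumerate}
\item[(P1)] Target $\hub$, with $\num=\sigma_i$ and $\den=1$.
\item[(P2)] Target $\hub$, with $\num=z_{i1}$ and $\den=z_{i1}+1-\sigma_i$.
\item[(P3)] For each successor $(t',\mu)$, a probe with target $t'$. Write $\mu=P/Q$ with $P,Q$ affine and $0<Q\le1$ on $[a_i,b_i]$. Take $\num=P(a_i)z_{i0}+P(b_i)z_{i1}$ and $\den=Q(a_i)z_{i0}+Q(b_i)z_{i1}$.
\end{enumerate}
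If $\sigma_i=1$, then each probe (P3) of option $i$ has $\den>0$ and $\num/\den=\mu(v(z))$, while the probes (P3) of the other options have $\den=0$.

The states of the game are the nodes, an initial state, and an absorbing sink with utility $0$. In the initial state the autocrat has one action, the opponent chooses the utility $0$ or $-\lambda$, and play moves to $\hub$.

At a node with $n$ probes, the autocrat's actions are the pairs $(i,0)$ and $(i,1)$, the probes $j=1,\ldots,n$, and one spare action. Given her mixed action $p$, put $z_{ib}=(n+1)p_{(i,b)}$. Every affine function of $p$ is the expectation of a function of her action. We can therefore specify the opponent's actions by their expected utilities. He has:
\begin{itemize}
\item an action with expected utility $v(z)$;
\item an action with expected utility $v(z)+\sum_i\sigma_i-1$;
\item for each $j$, an action with expected utility $v(z)+(n+1)p_j-\den_j(z)$;
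\item for each $j$, an action $y_j$ with expected utility $v(z)-\lambda\,\num_j(z)/(n+1)$.
\end{itemize}
The action pair $(j,y_j)$ leads to the target of probe $j$. All other pairs lead to the sink, where the promise must be $0$. Write $w_j$ for the continuation value after $(j,y_j)$. Then \eqref{BELL} says exactly that $z$ is a probability vector and
\begin{equation}\label{PROBE}
v=v(z),\qquad (n+1)p_j=\den_j(z),\qquad \den_j(z)\,w_j=\num_j(z)\qquad\text{for all }j.
\end{equation}
Every probability vector $z$ arises from such a move, with the spare action taking the remaining probability. The edge of probe $j$ is accessible exactly when $\den_j(z)>0$, and then $w_j\in[0,1]$.

\begin{proof}[Proof of Theorem \ref{THM_undec}]
To enforce $0$, the autocrat must enter $\hub$ with promise $0$ or $1$, according to the opponent's first action. Say that she \emph{uses option $i$} at a promise $v\in[a_i,b_i]$ if she plays the move \eqref{PROBE} with $\sigma_i=1$. The accessible edges then lead to the sink, to a successor $(t',\mu)$ with promise $\mu(v)$, or back to $\hub$. On a return to $\hub$ the promise is $1$ if the probe belongs to option $i$, and $0$ otherwise.

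(a) She uses the only option at $\hub$, and always the first option at $\zoom$. The promises stay in the domains of these options, so Lemma \ref{LEM_promise} applies.

(b) By Lemma \ref{LEM_machine}, there is a finite tree of options, of some depth $d$, that shows $[0,1]$ to be accepted at $\hub$. She follows this tree afresh from each visit to $\hub$. Within $d$ rounds, play reaches the sink or returns to $\hub$. The option in use depends only on the path since the last visit. So the promise at a return to $\hub$ depends only on the path since the previous visit, and not on the promise held then. Her mixed action at an accessible history is therefore determined by the last $2d+1$ edges.

(c) Suppose a memory-$k$ strategy enforces $0$. The two histories of length one form a conflict at $\hub$. Choose a conflict $(h,h')$ at $\hub$ of least height. Then no pair $(hd,h'd)$ with $d$ nonempty is a conflict at $\hub$.

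We claim that if $(hd,h'd)$ is a conflict of height $q$ at a node $t$, with promises $v\ne v'$, then $v$ is accepted at $t$ with depth $q+1$. We argue by induction on $q$. Let $z$ and $z'$ be the vectors played after the two histories. Any probe with target $\hub$ that is accessible from both histories gives the same promise after both. The probes (P1) are always accessible, so $\sigma_i=\sigma_i'$ for all $i$.

Suppose all $\sigma_i<1$. Then the probes (P2) are accessible from both histories, and
\[
\frac{z_{i1}}{z_{i1}+1-\sigma_i}=\frac{z'_{i1}}{z'_{i1}+1-\sigma_i}\qquad\text{for all }i.
\]
This forces $z=z'$ and hence $v=v'$, a contradiction.

So $\sigma_i=\sigma'_i=1$ for some option $i$, and $v,v'$ lie in its domain. For each successor $(t',\mu)$ of this option, the probe (P3) is accessible from both histories, with promises $\mu(v)\ne\mu(v')$. This is a conflict of smaller height. By induction $\mu(v)$ is accepted at $t'$ with depth at most $q$, which proves the claim.

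The height of $(h,h')$ is less than $k$, so some point is accepted at $\hub$ with depth at most $k$. By Lemma \ref{LEM_machine}, the machine halts within $k$ steps.
\end{proof}

The value $0$ in these games is not robust, because the autocrat has no control in the sink. We do not know whether the conditions of Theorem \ref{THM_equiv} are decidable.

\end{document}
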